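# Cluster significance without replicas: the replica-symmetric formula is a strict upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łuksza, Lässig and Berg obtained a replica formula for the generating function of the highest cluster score among $N$ random vectors in $M$ dimensions. We show that, for Gaussian data, this formula is false as an equality: in the thermodynamic limit it is strictly too large, for every positive tilt, every threshold and every positive ratio $M/N$. We prove a corrected statement by elementary means. The formula is an upper bound at every finite $N$ and $M$, so the $p$-values derived from it are conservative, and its error decays like a Gaussian in the score. The proofs use one Gaussian comparison and one exact density. As an application, we determine the $p$-value in fixed dimension up to a constant factor.

---

A search over all directions of a high-dimensional space will find groups of similar vectors even in pure noise. To judge an observed cluster, one needs the probability that noise produces a score at least as high. Łuksza, Lässig and Berg [1] treated this probability as a problem of disordered systems. Their main result, Eq. (8) of Ref. [1], expresses the free energy of the maximal score as a minimum over one parameter. They derived it by the replica method, assuming replica symmetry, which they argued to be appropriate for high scores. We know of no earlier proof or disproof.

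The result cannot be proved at full strength, because the asserted equality is false. We prove this, together with the statements that replace it. One inequality holds without any limit, by a short argument. The opposite inequality holds up to an explicit error, which is negligible for large scores but cannot be reduced to zero. We do not determine the exact limiting free energy.

Our upper bound adapts the argument of Stojnic [2], who applied a Gaussian comparison [3] to exponential moments of the Hopfield ground-state energy. To allow clusters of all sizes at once, we use a comparison of increments. It is known in extreme value theory as the ordering of Hüsler–Reiss distributions [4], and we prove it by the interpolation of Ref. [5].

The disproof also has predecessors in physics. Bouten [6] found, within replica theory, that a gap in the distribution of local fields makes the symmetric saddle point of a perceptron unstable. We show that equality in the formula would force such a gap. We then count self-consistent clusters, as one counts metastable states of a spin glass [7], and find too few with the required gap. The mechanism resembles the negative entropy of the Sherrington–Kirkpatrick solution [8].

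***Data vectors and scores.*** Let $X$ be an $N\times M$ matrix of independent standard Gaussians, with rows $\mathbf x_1,\dots,\mathbf x_N$. This null model satisfies the hypotheses of Ref. [1], so it suffices for a disproof. For the positive results, finite moments alone would not be enough: a component density proportional to $e^{-c\sqrt{|x|}}$ makes the generating function below infinite.

A cluster center is a unit vector $u\in\mathbb R^M$, written $\mathbf z/\sqrt M$ in Ref. [1]. Its overlaps with the data form the vector $Xu$. Fix a threshold $\mu\in\mathbb R$ and write $x_+=\max(x,0)$. For $t\in\mathbb R^N$, the score, size and total overlap of the cluster are

$$
S(t)=\sum_i(t_i-\mu)_+,\qquad K(t)=\#\{i:t_i>\mu\},\qquad T(t)=S(t)+\mu K(t). \tag{1}
$$

For $A\subseteq\{1,\dots,N\}$, put $\mathbf y_A=\sum_{i\in A}\mathbf x_i$. Since $S(Xu)=\max_A(\mathbf y_A\cdot u-\mu|A|)$, the maximal score is

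$$
S_{\max}=\max_{|u|=1}S(Xu)=\max_A\big(|\mathbf y_A|-\mu|A|\big). \tag{2}
$$

Its generating function $Z(\beta)=\mathbb E\,e^{\beta S_{\max}}$ and its $p$-value $p(Ns)=\mathbb P(S_{\max}\ge Ns)$ satisfy

$$
e^{\beta Ns}\,p(Ns)\le Z(\beta). \tag{3}
$$

Throughout, $\beta>0$, and $g$ is a standard Gaussian vector in $\mathbb R^N$. The *thermodynamic limit* is $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$.

***Clusters with a fixed center.*** Let $G$ be the standard Gaussian density and $H(x)=\int_x^\infty G$. For a fixed center and a threshold $\nu$, the logarithm of the generating function per vector is

$$
\ell(\beta,\nu)=\log\int G(x)e^{\beta(x-\nu)_+}dx
=\log\Big[1-H(\nu)+e^{\beta^2/2-\beta\nu}H(\nu-\beta)\Big]. \tag{4}
$$

This is $-\beta f_c$ in Ref. [1]. Write $\langle\cdot\rangle$ for averages over the tilted density $q_\nu(x)=G(x)e^{\beta(x-\nu)_+-\ell(\beta,\nu)}$, and let $\rho=\int_\nu^\infty q_\nu$. Then $\partial_\nu\ell=-\beta\rho$. Integrating $q_\nu'=(\beta\mathbf 1_{x>\nu}-x)q_\nu$ over $\mathbb R$ and over $(\nu,\infty)$ gives

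$$
\langle x\rangle=\beta\rho,\qquad
\partial_\beta\ell=\langle(x-\nu)_+\rangle=(\beta-\nu)\rho+q_\nu(\nu). \tag{5}
$$

The odds against membership in the cluster are

$$
\kappa=\frac{1-\rho}{\rho}=e^{\beta\nu-\beta^2/2}\,\frac{1-H(\nu)}{H(\nu-\beta)}. \tag{6}
$$

They increase with $\nu$, so $\rho$ decreases with $\nu$.

***Clusters with fixed members.*** Now fix a nonempty set $A$ and choose the center $u_A=\mathbf y_A/|\mathbf y_A|$. Relative to the law of $g$, the overlap vector $t^A=Xu_A$ has the density

$$
c_M\Big(|A|^{-1/2}\sum_{i\in A}t_i\Big)_+^{M-1},\qquad
c_M^{-1}=\int_0^\infty r^{M-1}G(r)\,dr. \tag{7}
$$

For $M=1$, read $r_+^0$ as $\mathbf 1_{r>0}$.

To see this, let $e=\mathbf 1_A/\sqrt{|A|}$. The vector $v=X^{\mathsf T}e$ is standard Gaussian in $\mathbb R^M$ and independent of $(I-ee^{\mathsf T})X$. Moreover, $u_A=v/|v|$ and

$$
t^A=|v|\,e+(I-ee^{\mathsf T})Xu_A .
$$

Given $v$, the second term is standard Gaussian on $e^\perp$. The length $|v|$ has density $c_Mr_+^{M-1}G(r)$, which proves (7). In the thermodynamic limit, Stirling's formula gives, locally uniformly in $r>0$,

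$$
\frac1N\log\big[c_M(r\sqrt N)^{M-1}\big]\longrightarrow
\Sigma(r)=\frac\alpha2\Big(1+\log\frac{r^2}{\alpha}\Big). \tag{8}
$$

The density (7) controls the maximal score from both sides. Taking $A=\{1,\dots,N\}$ gives

$$
p(Ns)\ge c_M\,\mathbb E\Big[\Big(N^{-1/2}\sum_i g_i\Big)_+^{M-1};\ S(g)\ge Ns\Big]. \tag{9}
$$

For the other side, suppose $S_{\max}>0$. Let $A$ be the first maximizer in (2), in some fixed order, and put $t^*=t^A$. Then

$$
S_{\max}=\sum_{i\in A}(t_i^*-\mu)\le S(t^*)\le S_{\max}.
$$

By (7), almost surely no coordinate of $t^*$ equals $\mu$. The set $A$ is therefore *self-consistent*: $A=\{i:t^A_i>\mu\}$. Summing (7) over all nonempty $A$, each restricted to this event, we obtain for every measurable $\Theta\ge0$

$$
\mathbb E\big[\Theta(t^*);\,S_{\max}>0\big]\le
c_M\,\mathbb E\Big[\Theta(g)\Big(\frac{T(g)}{\sqrt{K(g)}}\Big)_+^{M-1};\ K(g)\ge1\Big]. \tag{10}
$$

If $S_{\max}=0$, we put $t^*=Xu$ for a fixed unit vector $u$. Thus $t^*$ is always the overlap vector of an optimal center.

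***Clusters with an optimal center.*** Define

$$
F(\beta,\mu,a)=\ell\Big(\beta,\mu-\frac a2\Big)+\frac\alpha2\log\frac{a+\beta}{a},
\qquad F_*(\beta)=\min_{a>0}F(\beta,\mu,a). \tag{11}
$$

The formula of Ref. [1] asserts that $N^{-1}\log Z(\beta)\to F_*(\beta)$.

We evaluate $\ell$, $\rho$, $\kappa$ and $\langle\cdot\rangle$ at $\nu=\mu-a/2$. The derivative

$$
\partial_aF=\frac\beta2\Big[\rho-\frac{\alpha}{a(a+\beta)}\Big]
$$

increases strictly from $-\infty$ to $\beta/2$. Hence the minimizer is unique, and it is smooth in $\beta$ by the implicit function theorem. At the minimizer, define $s=\partial_\beta F=F_*'(\beta)$ and $m=s+\mu\rho$. By (5),

$$
\alpha=\rho\,a(a+\beta),\qquad
s=\langle(x-\nu)_+\rangle+\frac{a\rho}2,\qquad
m=\frac\alpha a+q_\nu(\nu). \tag{12}
$$

**Theorem.** *Let $\beta>0$ and $\mu\in\mathbb R$. For all $N,M\ge1$, with $\alpha=M/N$,*

$$
Z(\beta)\le e^{NF_*(\beta)}. \tag{13}
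$$

*In the thermodynamic limit, for every $\alpha\in(0,\infty)$,*

$$
F_*(\beta)-\frac{\alpha\kappa}{2}\ \le\ \beta s+\liminf\frac{\log p(Ns)}N\ \le\ \liminf\frac{\log Z(\beta)}N, \tag{14}
$$

*and*

$$
\limsup\frac{\log Z(\beta)}N\ <\ F_*(\beta). \tag{15}
$$

By (6), the error in (14) satisfies

$$
\frac{\alpha\kappa}2\le\alpha\,e^{\beta\mu-\beta^2/2}\qquad\text{for }\beta\ge\mu. \tag{16}
$$

We prove (13), (14) and (15) in turn.

***The upper bound.*** Let $(U_j)$ and $(V_j)$ be finite centered Gaussian families with $\mathbb E(U_j-U_k)^2\le\mathbb E(V_j-V_k)^2$ for all $j,k$. Then, for any constants $b_j$,

$$
\mathbb E\max_j e^{b_j+U_j-\frac12\mathbb EU_j^2}\le
\mathbb E\max_j e^{b_j+V_j-\frac12\mathbb EV_j^2}. \tag{17}
$$

To prove this, take the families independent, put $\Delta=\operatorname{Cov}V-\operatorname{Cov}U$, and interpolate:

$$
v_j(\tau)=b_j+\sqrt{1-\tau}\,U_j+\sqrt\tau\,V_j-\tfrac12\big[(1-\tau)\mathbb EU_j^2+\tau\,\mathbb EV_j^2\big].
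$$

For $r>1$, let $\Psi=(\sum_je^{rv_j})^{1/r}$ and $\pi_j=e^{rv_j}/\Psi^r$. Then $\partial_j\Psi=\Psi\pi_j$ and $\partial_j\partial_k\Psi=\Psi[r\pi_j\delta_{jk}-(r-1)\pi_j\pi_k]$. Gaussian integration by parts and $\sum_j\pi_j=1$ give

$$
\frac{d}{d\tau}\mathbb E\Psi=\frac{r-1}4\,\mathbb E\Big[\Psi\sum_{j,k}\pi_j\pi_k(\Delta_{jj}+\Delta_{kk}-2\Delta_{jk})\Big]\ge0 .
$$

Letting $r\to\infty$ proves (17). By monotone convergence, it extends to families and constants that depend continuously on an index in a compact set.

Now let $a>0$ be arbitrary and $\nu=\mu-a/2$. Maximizing a quadratic gives

$$
\max_{0\le\lambda\le1}\Big[\lambda(x-\nu)-\frac a2\lambda^2\Big]=(x-\mu)_++w(x),
\qquad w(x)=\frac1{2a}\Big(\frac a2-|x-\mu|\Big)_+^2 . \tag{18}
$$

The function $w$ is positive on $(\nu,\nu+a)$ and zero elsewhere. Put $W(t)=\sum_iw(t_i)$.

Let $h$ be a standard Gaussian vector in $\mathbb R^M$, independent of $g$. For $\lambda\in[0,1]^N$ and $|u|=1$, take

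$$
U=\beta\,\lambda\cdot Xu,\qquad
V=\beta\big(\lambda\cdot g+|\lambda|\,h\cdot u\big),\qquad
b=-\beta\nu\sum_i\lambda_i+\frac{\beta(\beta-a)}2|\lambda|^2 .
$$

The variances of $U$ and $V$ are $\beta^2|\lambda|^2$ and $2\beta^2|\lambda|^2$. Between two indices, the mean squared increment of $V$ exceeds that of $U$ by

$$
\beta^2\Big[(|\lambda|-|\lambda'|)^2+2\big(|\lambda||\lambda'|-\lambda\cdot\lambda'\big)(1-u\cdot u')\Big]\ge0,
$$

so (17) applies. By (18), the exponent on its left side, maximized over $\lambda$, is $\beta[S(Xu)+W(Xu)]$. The exponent on its right side is

$$
\beta\Big[\sum_i\lambda_i(g_i-\nu)+|\lambda|\,h\cdot u-\frac{a+\beta}2|\lambda|^2\Big]
\le\beta\sum_i(g_i-\nu)_++\frac{\beta|h|^2}{2(a+\beta)} .
$$

The last expression is a sum of $N+M$ independent terms. Integrating its exponential yields

$$
\mathbb E\max_{|u|=1}e^{\beta[S(Xu)+W(Xu)]}\le
e^{N\ell(\beta,\mu-a/2)}\Big(\frac{a+\beta}a\Big)^{M/2}. \tag{19}
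$$

Dropping $W\ge0$ and minimizing over $a$ proves (13).

***The lower bound.*** From now on, $a$ is the minimizer in (11). In (9), change measure so that $g_i=x_i+a$, with the $x_i$ independent of density $q_\nu$. The likelihood ratio per coordinate is

$$
G(x+a)/q_\nu(x)=\exp\big[\ell-\beta(x-\nu)_+-ax-a^2/2\big].
$$

We have $(x+a-\mu)_+\ge(x-\nu)_++\frac a2\mathbf 1_{x>\nu}$, with strict inequality on $(\nu-a/2,\nu)$. By (12), the mean score per vector now exceeds $s$. Thus $S(g)\ge Ns$ with probability tending to one under the new measure.

Apply the law of large numbers also to $\sum_ig_i$ and to the log-likelihood ratio. With (5), (8) and (12), this gives

$$
\liminf\frac{\log p(Ns)}N\ge\ell-\beta s-\frac{a\beta\rho+a^2}2+\Sigma(a+\beta\rho).
$$

Put $\theta=a/(a+\beta)$. Then $a+\beta\rho=\rho(a+\beta)(1+\theta\kappa)$, so by (12) the right side equals

$$
F_*-\beta s-\frac\alpha2\Big[\theta\kappa+\log(1+\kappa)-2\log(1+\theta\kappa)\Big].
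$$

The bracket is convex in $\theta\in[0,1]$ and is at most $\kappa$ at both endpoints. This proves the first inequality in (14). The second follows from (3).

***Failure of equality.*** We split $Z(\beta)$ according to whether the optimal cluster has the score, size and gap that the formula predicts. For small $\delta\in(0,\min(s,\rho))$, let

$$
B=\big\{t:\ |S(t)-Ns|\le\delta N,\ \ |K(t)-N\rho|\le\delta N,\ \ W(t)\le\delta N\big\}.
$$

First consider the complement of $B$. For every real $\eta$ we have $S(t)+\eta K(t)\le\sum_i(t_i-\mu+\eta)_+$. Keep $a$ fixed and apply (19) at $(\beta+\epsilon,\mu)$, at $(\beta,\mu-\epsilon/\beta)$ and at $(\beta,\mu)$. Recall that $\partial_\beta F=s$ and $\partial_\mu F=-\beta\rho$. With $S,K,W$ evaluated at $t^*$, and for small $\epsilon$ of either sign, we get

$$
\begin{aligned}
\mathbb E\,e^{\beta S+\epsilon(S-Ns)}&\le e^{N[F_*+O(\epsilon^2)+o(1)]},\\
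\mathbb E\,e^{\beta S+\epsilon(K-N\rho)}&\le e^{N[F_*+O(\epsilon^2)+o(1)]},\\
\mathbb E\,e^{\beta S+\beta W}&\le e^{N[F_*+o(1)]}.
\end{aligned}
$$

Choose $|\epsilon|$ so small that the terms $O(\epsilon^2)$ are below $|\epsilon|\delta/2$. Markov's inequality, applied to the five ways of leaving $B$, gives a constant $\gamma_\delta>0$ with

$$
\mathbb E\big[e^{\beta S_{\max}};\,t^*\notin B\big]\le e^{N[F_*-\gamma_\delta+o(1)]}. \tag{20}
$$

Next consider $B$ itself. On this set $S>0$ and $T=N[m+O(\delta)]$, where $m>0$ by (12). Also by (12),

$$
aT-\frac{a(a+\beta)}2K-\frac W{\sqrt\delta}\ \ge\ N\Big[am-\frac\alpha2-O(\sqrt\delta)\Big]\qquad\text{on }B. \tag{21}
$$

Apply (10) with $\Theta=e^{\beta S}\mathbf 1_B$, and evaluate the weight on $B$ by (8). Then bound $\mathbf 1_B$ by the exponential of the left side of (21) minus its right side. The remaining expectation factorizes over coordinates, so

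$$
\limsup\frac1N\log\mathbb E\big[e^{\beta S_{\max}};\,t^*\in B\big]
\le\Sigma\Big(\frac m{\sqrt\rho}\Big)-am+\frac\alpha2+\log I_\delta+O(\sqrt\delta), \tag{22}
$$

where

$$
I_\delta=\int G(y)\exp\Big\{\mathbf 1_{y>\mu}\Big[\beta(y-\mu)+ay-\frac{a(a+\beta)}2\Big]-\frac{w(y)}{\sqrt\delta}\Big\}\,dy .
$$

As $\delta\to0$, the contribution of $(\nu,\nu+a)$ vanishes by dominated convergence. For $y\le\nu$, the integrand is $G(y)$. For $y=x+a\ge\nu+a$, it is $G(x)e^{\beta(x-\nu)}$. Therefore $I_\delta\to e^{\ell}$.

Put $\chi=a\,q_\nu(\nu)/\alpha$, which is positive. By (12),

$$
am=\alpha(1+\chi),\qquad \frac{m^2}{\rho\alpha}=(1+\chi)^2\,\frac{a+\beta}a .
$$

As $\delta\to0$, the right side of (22) thus tends to

$$
F_*-\alpha\big[\chi-\log(1+\chi)\big]\ <\ F_* .
$$

Fix $\delta$ so small that the right side of (22) is below $F_*$. Adding (20) proves (15) and completes the proof of the theorem. ∎

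***Application to cluster $p$-values.*** For the upper tail, Ref. [1] predicts the exponent $\Omega(s)=\inf_{\beta>0}[F_*(\beta)-\beta s]$. By (3) and (13),

$$
p(Ns)\le e^{N\Omega(s)}\qquad\text{for all }N,M,s,\text{ with }\alpha=M/N. \tag{23}
$$

Suppose $\Omega(s)<0$. Since $F_*\ge\max(0,\beta^2/2-\beta\mu)$, the infimum is attained at some $\beta>0$, and there $s=F_*'(\beta)$. With $\kappa$ evaluated at this $\beta$, the theorem gives

$$
\Omega(s)-\frac{\alpha\kappa}2\le\liminf\frac{\log p(Ns)}N\le\limsup\frac{\log p(Ns)}N<\Omega(s). \tag{24}
$$

The error is small in two regimes. Note that $\rho\ge H(\mu)$, so $a^2\le\alpha/H(\mu)$ by (12). Hence $s=(a+\beta-\mu)\rho+q_\nu(\nu)\le\beta+O(1)$, and by (16) the error is at most $e^{-s^2/2+O(s)}$ as $s\to\infty$. If instead $\alpha\to0$ at fixed $\beta$, the error is $O(\alpha)$ by (6). This is small compared with the effect of optimizing the center, since $F_*-\ell(\beta,\mu)\ge\frac\alpha2\log[\beta^2H(\mu)/\alpha]$.

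Finally, let $M$ be fixed and $s>\mathbb E(g_1-\mu)_+$. Choose $\beta>0$ with $\partial_\beta\ell(\beta,\mu)=s$, and put $\Omega_c(s)=\ell(\beta,\mu)-\beta s$. We use the Bahadur–Rao theorem [9]. For i.i.d. non-lattice variables with an everywhere finite moment generating function, and $s$ strictly between their mean and essential supremum, it states that a sum of $N$ terms is at least $Ns$ with probability asymptotic to $CN^{-1/2}e^{-NJ(s)}$. Here $C>0$ and $J$ is the Cramér rate. Hence

$$
p_c(Ns):=\mathbb P\big(S(g)\ge Ns\big)\asymp N^{-1/2}e^{N\Omega_c(s)}.
$$

Bound $p(Ns)$ below by (9), and above by (10) with $\Theta=\mathbf 1_{S\ge Ns}$. Apart from the constant $c_M$, both weights are at most $|g|^{M-1}$. Let $E$ be the event that $\sum_ig_i\ge cN$ and $|g|^2\le N/c$.

The density $q_\mu$ has positive mean and Gaussian tails. So, for small $c>0$, the event $E^c$ has exponentially small probability under $q_\mu^{\otimes N}$. A change of measure and the Cauchy–Schwarz inequality give, for some $c'>0$ and all large $N$,

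$$
\mathbb E\big[1+|g|^{M-1};\,S(g)\ge Ns,\,E^c\big]\le
e^{N\Omega_c}\,\mathbb E_{q_\mu^{\otimes N}}\big[1+|g|^{M-1};\,E^c\big]\le e^{N(\Omega_c-c')}.
$$

Thus $E^c$ is negligible. On $E$, the weight in (9) is at least a constant times $N^{(M-1)/2}$, and the weight in (10) is at most such a multiple. Therefore

$$
\log p(Ns)=\log p_c(Ns)+\frac{M-1}2\log N+O(1)=N\Omega_c(s)+\frac{M-2}2\log N+O(1). \tag{25}
$$

This proves the final expression in Eq. (10) of Ref. [1]. In the intermediate expression there, $M/2$ should read $(M-1)/2$.

***Conclusions.*** For Gaussian data, the replica-symmetric formula gives a valid significance bound at every sample size, and its exponent is very accurate for high scores. It is nevertheless inexact at every $\beta>0$ and $\alpha>0$. Both the bound and its strictness come from inequality (19): the bound survives adding the term $W$ to the score, so equality would require a gap in the overlaps, and self-consistent clusters with that gap are too rare.

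The exact exponent presumably involves replica symmetry breaking. Parisi-type formulas are now known for upper deviations of Ising spin-glass ground states [10] and for typical free energies of perceptrons [11, 12]. Extending them to the upper tail of the cluster score is a natural way to close the remaining interval in (24).

**References**

[1] M. Łuksza, M. Lässig and J. Berg, Phys. Rev. Lett. **105**, 220601 (2010); arXiv:1009.2470.

[2] M. Stojnic, *Lifting/lowering Hopfield models ground state energies*, arXiv:1306.3975.

[3] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[4] M. Corradini and K. Strokorb, *Stochastic ordering in multivariate extremes*, arXiv:2209.02039, Theorem 4.7.

[5] S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424.

[6] M. Bouten, J. Phys. A **27**, 6021 (1994).

[7] A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).

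[8] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).

[9] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31**, 1015 (1960).

[10] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, *One-sided large deviations for the ground-state energy of spin glasses*, arXiv:2603.06368.

[11] OpenAI, *The free energy of the spherical random perceptron*, preprint, github.com/openai/math (2026).

[12] H.-B. Chen and J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870.
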